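# Piecewise Linear Galerkin Cones for Complementarity Problems on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when piecewise linear finite elements make the cone of convex functions on a cube into a Galerkin cone. In every dimension $d\ge2$, this fails for every sequence of simplicial meshes whose dihedral angles are bounded below. In the plane, with no restriction on angles, we find the exact orders of convex approximation on the best mesh with $N$ vertices that is chosen independently of the function. For convex functions on $\mathbb R^2$ with Lipschitz gradient, the order is $N^{-1/2}$ in the uniform norm and $N^{-1/3}$ in $H^1$. For Lipschitz convex functions it is $N^{-1/4}$ in the uniform norm. One nested sequence of meshes attains all three orders. On these meshes, Galerkin's method for strongly monotone Lipschitz vector implicit complementarity problems has energy error $O(N^{-1/2})$ under a regularity assumption, and no choice of meshes improves this order.

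**Keywords:** Galerkin cone; convexity constraint; finite element; vector implicit complementarity problem

**MR(2020) Subject Classification:** 90C33; 65N30; 41A29

## 0 Introduction

In what follows, $\Omega=(-1,1)^d$ with $d\ge2$, the space $X=H^1(\Omega)$ has norm $\|\cdot\|$, and $K\subseteq X$ is the closed convex cone of convex functions. Let $Y=\mathbb R^m$. For each $x\in K$, let $C(x)$ be a pointed closed convex cone containing $\mathbb R^m_+$. Mappings $T:K\to L(X,Y)$ and $g:K\to K$ give rise to two vector implicit complementarity problems. The weak one asks for $x\in K$ with

$$\text{(WVICP)}\qquad \langle T(x),g(x)\rangle\notin\operatorname{int}C(x),\qquad \langle T(x),y\rangle\notin-\operatorname{int}C(x)\quad\forall y\in K,$$

and the strong one asks for $x\in K$ with

$$\text{(SVICP)}\qquad \langle T(x),g(x)\rangle=0,\qquad \langle T(x),y\rangle\in C(x)\quad\forall y\in K.$$

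On general cones, both were studied by Fu and Wang [8]. For $m=1$ they reduce to the problem of Isac and Goeleven [10]. By [8, Proposition 2.1], one obtains solutions of (WVICP) from the weak vector variational inequality

$$\text{(WVVI)}\qquad \langle T(x),y-g(x)\rangle\notin-\operatorname{int}C(x)\quad\forall y\in K.$$

The method of [8, 10] is to solve the inequality on an increasing sequence of locally compact subcones with dense union, and then to pass to the limit. A cone equipped with such a sequence is a Galerkin cone. In a separable space such subcones always exist. To compute with them, however, one must be able to describe them and must know how large they have to be.

For obstacle problems, piecewise linear finite elements supply the subcones. The situation is different for the cone $K$, which arises, for example, in the screening model of Rochet and Choné [14] and in Newton's problem of least resistance [4]. Choné and Le Meur [6] showed that convex piecewise linear functions fail to approximate some convex functions when the edge directions avoid a fixed open arc, as they do on structured meshes. Later methods avoid this obstacle. Carlier, Lachand-Robert and Maury [5], Aguilera and Morin [1], and Mérigot and Oudet [12] allow nonconvex discrete functions. Mirebeau [13] adapts the constraints to the unknown function. Wachsmuth [17] obtains conforming approximations with elements of degree at least two.

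To our knowledge, two basic questions have remained open. Can some other shape-regular meshes, for example unstructured ones, give a Galerkin cone? If arbitrary meshes are allowed, how many vertices does a given accuracy require? We answer the first question in every dimension and the second in the plane.

In Section 2 we prove that **no sequence of meshes with dihedral angles bounded below approximates all convex functions**. This includes every shape-regular sequence, nested or not.

In Sections 3 and 4 we take $d=2$. Let $\mathcal U_1$ be the set of $1$-Lipschitz convex functions on $\mathbb R^2$, and let $\mathcal U_2$ be the set of convex functions on $\mathbb R^2$ with $1$-Lipschitz gradient. We minimize the worst-case error over all meshes with at most $N$ vertices. The result, up to absolute constants, is the third column below. The last column gives the classical interpolation orders for comparison.

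| class | norm on $\Omega$ | best mesh, convex approximants | uniform mesh, convexity not required |
|---|---|---|---|
| $\mathcal U_2$ | $L^\infty$ | $N^{-1/2}$ | $N^{-1}$ |
| $\mathcal U_2$ | $H^1$ | $N^{-1/3}$ | $N^{-1/2}$ |
| $\mathcal U_1$ | $L^\infty$ | $N^{-1/4}$ | $N^{-1/2}$ |

A single Galerkin cone attains all three orders. In Section 5 we apply it to strongly monotone Lipschitz problems with bi-Lipschitz bijective $g$. Under a regularity assumption we obtain the optimal order of the energy error.

The construction in Section 3 lifts points to different heights according to their scale. A related layering was used for polytope approximation by Arya, da Fonseca and Mount [2]. The count in Section 4 is a weighted relative of Beck's theorem [3] on intersection points of lines. We use neither result directly.

## 1 Preliminaries

We write $A\lesssim B$ if $A\le cB$ with a constant depending only on $d$. Points of $\mathbb R^d$ are denoted by $z$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\Omega$. We write $v_\rho$ for the convolution of $v$ with a smooth nonnegative radial mollifier of radius $\rho$.

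**Definition 1.1** [8, 10] The cone $K$, together with convex subcones $K_1\subseteq K_2\subseteq\cdots$, is a *Galerkin cone* if each $K_n$ is locally compact and $\bigcup_nK_n$ is dense in $K$.

**Definition 1.2** A *mesh* $\mathcal T$ is a finite face-to-face triangulation of $\overline\Omega$, and $N(\mathcal T)$ is its number of vertices. The cone $K(\mathcal T)$ consists of the convex functions that are affine on each simplex.

The cone $K(\mathcal T)$ is polyhedral, with one inequality for each interior facet $F$. If $n_F$ is a unit normal of $F$, then each $v\in K(\mathcal T)$ satisfies

$$D^2v=\sum_FJ_F\,n_F\otimes n_F\,\mathcal H^{d-1}|_F,\tag{1.1}$$

where $J_F\ge0$ is the length of the jump of $\nabla v$ across $F$.

**Lemma 1.1** (see [9, 15]) Convex functions on an open convex set have the following properties.

(i) The subdifferential $\partial v$ is monotone and upper semicontinuous, with compact convex values, and $\partial(v+v')=\partial v+\partial v'$.

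(ii) Convergence in $L^2$ implies locally uniform convergence.

(iii) The formula $\mathrm{MA}_v(E)=|\partial v(E)|$ defines a Borel measure. It equals $\det D^2v\,dz$ for smooth $v$, and it is weakly continuous under locally uniform convergence.

**Theorem 1.1** [16, Rogers–Shephard inequality] If a planar convex polygon $P$ has side vectors $f_1,\dots,f_k$, then
$$\sum_{i<j}|\det(f_i,f_j)|=|P-P|\le6|P|.$$

The equality holds because $P-P$ is a translate of $\sum_i[0,f_i]$.

**Lemma 1.2** Suppose that, on the closed ball of radius $s$ about $z$, the function $v$ is convex, $\nabla u$ is $L$-Lipschitz and $|v-u|\le\varepsilon$. Then $|p-\nabla u(z)|\le2\varepsilon/s+Ls/2$ for all $p\in\partial v(z)$.

**Proof** For every unit vector $n$,
$$s\,p\cdot n\le v(z+sn)-v(z)\le s\nabla u(z)\cdot n+Ls^2/2+2\varepsilon.\qquad\square$$

For a symmetric matrix $A$, put $S(A)=\sum_{i<j}(A_{ii}A_{jj}-A_{ij}^2)$. In the plane, $S=\det$.

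**Lemma 1.3** For each test function $\psi$ there is $c_\psi$ such that all smooth functions $f$ satisfy
$$\Big|\int\psi\,S(D^2f)\Big|\le c_\psi\int_{\operatorname{supp}\psi}|\nabla f|^2.$$

**Proof** Integrate by parts in the classical identity
$$2(f_{ii}f_{jj}-f_{ij}^2)=2\partial_i\partial_j(f_if_j)-\partial_i^2(f_j^2)-\partial_j^2(f_i^2).\qquad\square$$

## 2 Relationship Between Mesh Angles and Galerkin Cones

A mesh can be fitted to one degenerate quadratic function. The obstruction appears when it has to serve two of them with nearly parallel kernels.

**Theorem 2.1** There is $c_0=c_0(d)\in(0,\frac12]$ with the following property. Let $0<\alpha_0\le\pi/2$ and $\sigma=c_0\alpha_0$, and put
$$u(z)=\tfrac12z_2^2,\qquad u'(z)=\tfrac12(z_2+\sigma z_1)^2.$$
If all dihedral angles of $\mathcal T$ are at least $\alpha_0$, then all $v,v'\in K(\mathcal T)$ satisfy
$$\max_{[-3/4,\,3/4]^d}\max\{|v-u|,|v'-u'|\}>\sigma^2/900.$$

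**Proof** Suppose that both errors are at most $\sigma^2/900$. Lemma 1.2, with $s=\sigma/30$, bounds both gradient errors by $\sigma/10$ on $[-0.7,0.7]^d$. Fix a test function $0\le\psi\le1$ that is supported in $(-0.6,0.6)^d$ and equals $1$ on $[-\frac12,\frac12]^d$. For small $\rho$, the same gradient bounds hold for $v_\rho$ and $v'_\rho$ on $\operatorname{supp}\psi$.

Let $J_F,J'_F$ be the jumps of $v,v'$, and put $w_F=J_F+J'_F$. Let $m_F$ be the mollification of $\mathcal H^{d-1}|_F$, and let $s_{FG}\ge0$ be the sine of the angle between $n_F$ and $n_G$. Sums over $\{F,G\}$ run over unordered pairs of facets with $s_{FG}>0$. We proceed in four steps.

(I) *A lower bound.* Fix $z_3,\dots,z_d\in[-\frac12,\frac12]$, and consider
$$\Phi(z_1,z_2)=\big(\sigma^{-1}(\partial_2v'_\rho-\partial_2v_\rho),\ \partial_2v_\rho\big)$$
on $[-\frac12,\frac12]^2$. Each coordinate of $\Phi$ is within $1/5$ of that of the identity. By Brouwer's theorem, the image of $\Phi$ contains $[-\frac14,\frac14]^2$. Hence $\int|\det D\Phi|\ge1/4$.

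By (1.1),
$$\sigma\det D\Phi=\sum_{F,G}J_FJ'_Gm_Fm_G\,n_{F,2}n_{G,2}\,(n_{G,1}n_{F,2}-n_{G,2}n_{F,1}).$$
The last factor has modulus at most $s_{FG}$. Integrating in the remaining variables, we get
$$\frac\sigma4\le\sum_{\{F,G\}}w_Fw_Gs_{FG}\int\psi\,m_Fm_G.\tag{2.1}$$

(II) *An upper bound.* Put $f=(v+v'-u-u')_\rho$. On $\operatorname{supp}\psi$ we have $|f|\lesssim\sigma^2$ and $|\nabla f|\lesssim\sigma$. The function $S(D^2(v+v')_\rho)$ is the sum of $S(D^2(u+u'))=\sigma^2$, a linear expression in $D^2f$ with bounded constant coefficients, and $S(D^2f)$. Integration by parts, Lemma 1.3 and (1.1) give
$$\sum_{\{F,G\}}w_Fw_Gs_{FG}^2\int\psi\,m_Fm_G=\int\psi\,S(D^2(v+v')_\rho)\lesssim\sigma^2.\tag{2.2}$$

(III) *The limit $\rho\to0$ on a fixed mesh.* The product $m_Fm_G$ is $O(\rho^{-2})$ and is supported within distance $O(\rho)$ of $F\cap G$. So its integral tends to zero unless $F$ and $G$ share a $(d-2)$-face $R$.

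Suppose that they do, and that they meet at an angle $\alpha=\alpha_{FG}\in[\alpha_0,\pi)$. The $O(\rho)$-neighbourhood of the relative boundary of $R$ is again negligible. Elsewhere, in a plane normal to $R$, the functions $m_F$ and $m_G$ are convolutions of two rays with a radial probability density $\varphi$. If $a,a'$ are the unit vectors of these rays, the integral of $m_Fm_G$ over this plane is
$$\int_0^\infty\!\!\int_0^\infty(\varphi*\varphi)(sa-ta')\,ds\,dt=\frac{\pi-\alpha}{2\pi\sin\alpha}.$$
Write $\psi_R=\int_R\psi\,d\mathcal H^{d-2}$. Then (2.1) and (2.2) become
$$\frac\sigma4\le\sum_R\psi_RA_R,\qquad\sum_R\psi_RB_R\lesssim\sigma^2,\tag{2.3}$$
where, with sums over pairs of facets containing $R$,
$$A_R=\sum w_Fw_G\frac{\pi-\alpha_{FG}}{2\pi},\qquad B_R=\sum w_Fw_G\frac{\pi-\alpha_{FG}}{2\pi}\sin\alpha_{FG}.$$

(IV) *Comparison at one face.* Near a relative interior point of $R$, the function $v+v'$ is, up to an affine function, the support function $h_P$ of a polygon $P$ in the normal plane. The sides of $P$ are the jump vectors $\pm w_Fn_F$.

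The planar calculation in (III) shows that $B_R=\int\det D^2(h_P*\varphi)$ for every $\rho$. The support of the integrand shrinks to the origin, so Lemma 1.1(iii) gives $B_R=|P|$. For $\alpha\in[\alpha_0,\pi]$ we have $\pi-\alpha\le\pi\sin\alpha/\sin\alpha_0$. Theorem 1.1 now yields
$$A_R\le\frac1{2\sin\alpha_0}\sum w_Fw_G\sin\alpha_{FG}\le\frac{3B_R}{\sin\alpha_0}.$$
Together with (2.3), this gives $\sin\alpha_0\lesssim\sigma=c_0\alpha_0$, which is false for small $c_0$. $\square$

**Corollary 2.1** Let the meshes $\mathcal T_n$ have dihedral angles bounded below. Then there is a convex quadratic function whose $L^2$-distance from $K(\mathcal T_n)$ does not tend to zero. In particular, the cones $K(\mathcal T_n)$ do not make $K$ a Galerkin cone.

**Proof** Combine Theorem 2.1 with Lemma 1.1(ii). $\square$

## 3 Construction of a Galerkin Cone

From now on $d=2$. Put $Q=[-2,2]^2$. We first find a small family of segments that can carry the creases of an approximant to any convex function.

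Let $0<R\le6$ and $k\ge1$. A family of segments in $Q$ is an $(R,k)$-*layer* if its members have length at most $R$ and every disc of radius $R$ meets at most $k$ of them. Its *weight* is $k/R$.

**Lemma 3.1** A union of layers of total weight $\Lambda$ has total length $\lesssim\Lambda$. The number of its segments and the number of its intersecting pairs are both $\lesssim\Lambda^2$.

**Proof** An $(R,k)$-layer has $\lesssim k/R^2$ members. This gives the bounds on length and cardinality. If $R'\le R$, each member is covered by $\lesssim R/R'$ discs of radius $R'$. So the layer forms $\lesssim(k/R)(k'/R')$ intersecting pairs with an $(R',k')$-layer. Now sum over pairs of layers. $\square$

**Lemma 3.2** Let $0<h\le\omega<1$ be powers of $1/512$. There is a finite union $\Sigma(h,\omega)$ of layers, of total weight $\lesssim(h\omega)^{-1}$, with the following property. For every $u\in\mathcal U_2$ there is a convex piecewise linear function $v$ on $Q$ whose edges belong to $\Sigma(h,\omega)$ and which satisfies
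$$0\le v-\tilde u\le4h^2,\qquad\text{where }\ \tilde u(z)=u(z)+\tfrac12\omega^2|z|^2.\tag{3.1}$$

**Proof** (I) *The segments.* Write $\omega=512^{-J}$. For $0\le j\le J$, put
$$\ell_j=512^{-j}h/\omega,\qquad h_j=2^{-j}h.$$
Let $\Gamma_j$ be the part of $Q$ lying on the horizontal and vertical lines through $\ell_j\mathbb Z^2$, and let $P_j=\Gamma_j\cap h_j\mathbb Z^2$. The sets $P_j$ increase with $j$, and $P_J\supseteq Q\cap h\mathbb Z^2$. Each point of $\Gamma_j$ lies on a segment of length $h_j$ with ends in $P_j$.

Put $R_0=6\ell_0$, and $R_j=6\cdot4^{j-1}\ell_{j-1}$ for $j\ge1$. Then $\ell_j\le R_j\le6$ and $R_j\lesssim4^j\ell_j$. The $j$th layer consists of all segments of length at most $R_j$ with ends in $P_j$. A disc of radius $2R_j$ contains $\lesssim R_j^2/(\ell_jh_j)$ points of $P_j$. The weight of this layer is therefore
$$\lesssim\frac{R_j^3}{\ell_j^2h_j^2}\lesssim\frac{256^j\ell_j}{h^2}=\frac{2^{-j}}{h\omega}.$$
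These weights have the required sum.

(II) *The approximant.* Put $\tau_j=\sum_{i<j}h_i^2$, so that $\tau_j\le2h^2$. For $p\in P_J$, let $j(p)$ be the least $j$ with $p\in P_j$. Let $v$ be the largest convex function on $Q$ such that
$$v(p)\le\tilde u(p)+\tau_{j(p)}\qquad\forall p\in P_J.$$
Then $f=v-\tilde u\ge0$. The gradient of $\tilde u$ is $2$-Lipschitz, so every convex combination $z=\sum t_ip_i$ satisfies
$$\sum t_i\tilde u(p_i)\le\tilde u(z)+\sum t_i|p_i-z|^2.$$
Applied to the corners of a cell of $h\mathbb Z^2$, this gives (3.1). Applied to neighbouring points of $P_j$, it gives
$$f\le\tau_j+h_j^2/4\quad\text{on }\Gamma_j.\tag{3.2}$$

(III) *The edges are short.* The graph of $v$ is the lower convex hull of the lifted points. Let $[p,p']$ be one of its edges, projected to $Q$, and let $L=|p-p'|$. We may assume that $j=j(p)\ge j(p')$. Then $f(p)=\tau_j$. It suffices to prove that $L\le R_j$.

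Along the edge, $f\ge0$ and $f''\le-\omega^2$. Evaluation at the midpoint gives $\omega^2L^2/8\le4h^2$, so $L\le R_0$. This settles the case $j=0$.

Let $j\ge1$. We may assume that $L>2\ell_{j-1}$. The edge then meets $\Gamma_{j-1}$ at a point $z$ with $|z-p|\le2\ell_{j-1}$. Concavity and (3.2) give
$$\tau_j\Big(1-\frac{2\ell_{j-1}}L\Big)\le f(z)\le\tau_j-\frac34h_{j-1}^2.$$
Since $\tau_j\le2h^2$, it follows that $L\le\frac{16}3\,4^{j-1}\ell_{j-1}\le R_j$. $\square$

**Theorem 3.1** There are an absolute constant $b>1$ and meshes $\mathcal T_1,\mathcal T_2,\dots$ of the square, each refining the preceding one, with $N(\mathcal T_n)\lesssim N_n:=b^{12n}$. The cones $K_n=K(\mathcal T_n)$ have the following properties.

(i) For every $u\in\mathcal U_2$ there is $v\in K_n$ with $\|v-u\|_\infty\lesssim N_n^{-1/2}$ and $\|\nabla v-\nabla u\|_\infty\lesssim N_n^{-1/4}$.

(ii) For every $u\in\mathcal U_2$ there is $v\in K_n$ with $\|v-u\|_\infty+\|\nabla v-\nabla u\|_\infty\lesssim N_n^{-1/3}$.

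(iii) For every $u\in\mathcal U_1$ there is $v\in K_n$ with $\|v-u\|_\infty\lesssim N_n^{-1/4}$.

(iv) The subcones $K_n$ make $K$ a Galerkin cone.

**Proof** Let $b$ be a large power of $512$, and put $\Lambda_n=b^{6n}$. Let $\Sigma^n$ be the union of $\Sigma(b^{-3n},b^{-3n})$, $\Sigma(b^{-4n},b^{-2n})$ and the edges of the square grid of step $1/\Lambda_n$ in $Q$. Its total weight is $\lesssim\Lambda_n$, with a constant independent of $b$.

Start with a mesh $\mathcal T_0$ of two triangles. Suppose that $\mathcal T_{n-1}$ has been built and that its edges have length at most $3/\Lambda_{n-1}$. It has at most $3N(\mathcal T_{n-1})$ edges.

For two segments, the translations that make them intersect form a set of area at most the product of their lengths. By averaging and Lemma 3.1, there is $a\in[-\frac12,\frac12]^2$ such that $\Sigma^n+a$ forms $\lesssim b^6N(\mathcal T_{n-1})$ intersecting pairs with the edges of $\mathcal T_{n-1}$.

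Overlay $\mathcal T_{n-1}$ with the part of $\Sigma^n+a$ in $\overline\Omega$. Complete the resulting plane graph to a triangulation $\mathcal T_n$ without adding vertices. The grid ensures that its edges have length at most $3/\Lambda_n$. By Lemma 3.1,
$$N(\mathcal T_n)\le c\big(\Lambda_n^2+b^6N(\mathcal T_{n-1})\big)$$
for an absolute constant $c\ge2$. If $b^6\ge2c$, induction gives $N(\mathcal T_n)\le2c\Lambda_n^2=2cN_n$.

Let $u\in\mathcal U_2$. Apply Lemma 3.2 to $u(\cdot+a)$, translate back, and use Lemma 1.2 with $s=h$. For each of the two pairs $(h,\omega)$ we obtain $v\in K_n$ with
$$\|v-u\|_\infty\lesssim h^2+\omega^2,\qquad\|\nabla v-\nabla u\|_\infty\lesssim h+\omega^2.$$
The first pair gives (i), and the second gives (ii).

If $u\in\mathcal U_1$, then $|u_\rho-u|\le\rho$ and $0\le D^2u_\rho\lesssim1/\rho$. By (i) and homogeneity, $u$ is within $\lesssim\rho+N_n^{-1/2}/\rho$ of $K_n$. Taking $\rho=N_n^{-1/4}$ gives (iii).

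Finally, let $u\in K$. As $t\uparrow1$, the functions $u(t\,\cdot)$ tend to $u$ in $X$. Each is Lipschitz on $\Omega$ and so extends to a Lipschitz convex function on $\mathbb R^2$. Mollifying these extensions shows that the multiples of members of $\mathcal U_2$ are dense in $K$. Now (iv) follows from (ii). $\square$

## 4 Optimality of the Galerkin Cone

For $\theta\in[0,\pi)$, put $e_\theta=(\cos\theta,\sin\theta)$. We use the coordinates $s=z\cdot e_\theta^\perp$ and $t=z\cdot e_\theta$, and we put $q_\theta(z)=t^2/2$. For a convex function $v$, define the nonnegative measure
$$\mu_\theta(v)=\partial_s^2v+\mathrm{MA}_v.$$
It vanishes for $v=q_\theta$.

A good approximant of $q_\theta$ has creases nearly perpendicular to $e_\theta$. Creases belonging to transversal directions must meet at vertices. The next lemma shows that these meetings cannot be concentrated at few vertices.

**Lemma 4.1** There is an absolute constant $\eta\in(0,\frac12)$ with the following property. Let $0<\sigma\le1$, let $D=\{|z|<6\}$, and let $\mathcal T$ triangulate a square containing $D$. Assume that

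(i) $\Theta_1\subseteq[0,\pi/6]$ and $\Theta_2\subseteq[\pi/2,2\pi/3]$ are $\sigma$-separated sets, each with at least $1/(16\sigma)$ elements;

(ii) for each $\theta\in\Theta=\Theta_1\cup\Theta_2$ there is $v_\theta\in K(\mathcal T)$ with $\mu_\theta(v_\theta)(D)\le\eta^2\sigma^2$ and
$$|p-\nabla q_\theta(z)|\le\eta\qquad\forall z\in D,\ \forall p\in\partial v_\theta(z).\tag{4.1}$$

Then $D$ contains $\gtrsim\sigma^{-2}$ vertices of $\mathcal T$.

**Proof** Until $\eta$ is chosen at the end, implied constants do not depend on it. Put $I_\theta(z)=\{p\cdot e_\theta:p\in\partial v_\theta(z)\}$. This is an interval, and its length $a_\theta(z)$ is at most $2\eta$. We proceed in four steps.

(I) *Thin subdifferentials.* We claim that there are a set $G_\theta\subseteq[-1,1]$ of measure at least $1$ and a number $\xi_\theta$ with the following property. If $|z|\le3$ and $I_\theta(z)$ meets $G_\theta$, then all $p,p'\in\partial v_\theta(z)$ satisfy
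$$|(p-p')\cdot e_\theta^\perp|\lesssim\eta\sigma\,(a_\theta(z)+\sigma),\qquad|p\cdot e_\theta^\perp-\xi_\theta|\lesssim\eta\sigma.\tag{4.2}$$

Write $v=v_\theta$, and work in the rectangle $H=\{|s|\le4,\ |t|\le2\}$. By (4.1), $\partial_t^2v(H)\lesssim1$. Write $n_F=(n_s,n_t)$. By (1.1) and the Cauchy–Schwarz inequality,
$$\sum_FJ_F\,|F\cap H|\,|n_sn_t|\le\big(\partial_s^2v(H)\,\partial_t^2v(H)\big)^{1/2}\lesssim\eta\sigma.\tag{4.3}$$

Let $\lambda\in[-1,1]$ differ from the finitely many values of $\partial_tv$ on triangles. By (4.1), for $|s|\le4$ the function $t\mapsto v(s,t)-\lambda t$ has a unique minimizer $y_\lambda(s)\in(-2,2)$. The function $y_\lambda$ is continuous, and its graph lies on mesh edges.

Let $V(\lambda)$ be the total variation of $y_\lambda$. An edge $F$ is used only when $\lambda$ lies between the two adjacent values of $\partial_tv$, which differ by $J_F|n_t|$. It then contributes at most $|F\cap H||n_s|$ to $V(\lambda)$. So (4.3) gives $\int_{-1}^1V\lesssim\eta\sigma$.

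The function $\phi(s)=\min_{|t|\le2}(v(s,t)-\lambda t)$ is convex. For $|s|<4$, the inclusion $\xi\in\partial\phi(s)$ implies $(\xi,\lambda)\in\partial v(s,y_\lambda(s))$. Choose $\xi^\pm\in\partial\phi(\pm\frac72)$. Every number in $[\xi^-,\xi^+]$ is a subgradient of $\phi$ at some point of $[-\frac72,\frac72]$. Hence
$$\xi^+-\xi^-\le L(\lambda):=|\{\xi:(\xi,\lambda)\in\partial v(D)\}|,\qquad\int L\le\mathrm{MA}_v(D)\le\eta^2\sigma^2.$$
By Chebyshev's inequality, there is a set $G_\theta$ of such $\lambda$, of measure at least $1$, on which $V\lesssim\eta\sigma$ and $L\lesssim\eta^2\sigma^2$.

Now let $|z|\le3$ and $\lambda\in I_\theta(z)\cap G_\theta$. Then $z$ lies on the graph of $y_\lambda$. Apply the monotonicity of $\partial v$ to $z$ and the two points of this graph with $s=\pm\frac72$. For every $p\in\partial v(z)$ we get
$$\xi^--2a_\theta(z)V(\lambda)\le p\cdot e_\theta^\perp\le\xi^++2a_\theta(z)V(\lambda).\tag{4.4}$$
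This proves the first estimate in (4.2).

The left side of (4.3) also bounds the integral over $s$ of the variation of $\partial_sv$ along $\{s\}\times[-2,2]$. So we can choose $s_0\in(-3,3)$, not the abscissa of a vertex, for which this variation is $\lesssim\eta\sigma$. Let $\xi_\theta$ be a value of $\partial_sv$ on this segment. At the point $(s_0,y_\lambda(s_0))$, the function $v$ has a subgradient whose first coordinate lies in $[\xi^-,\xi^+]$. Thus $|\xi^\pm-\xi_\theta|\lesssim\eta\sigma$, and (4.4) gives the second estimate in (4.2).

For a vertex $z$, put $\bar a_\theta(z)=a_\theta(z)$ if $|z|\le3$ and $I_\theta(z)$ meets $G_\theta$. Otherwise put $\bar a_\theta(z)=0$. Sums over $z$ run over vertices.

(II) *Transversal directions.* We claim that
$$\sum_z\bar a_\theta(z)\bar a_{\theta'}(z)\ge1\qquad\forall\theta\in\Theta_1,\ \forall\theta'\in\Theta_2.\tag{4.5}$$
Put $\Pi z=(z\cdot e_\theta,z\cdot e_{\theta'})$ and $I(z)=I_\theta(z)\times I_{\theta'}(z)$. Then $|\Pi z|\ge|z|/\sqrt2$. Hence, for $\zeta\in[-1,1]^2$, the parallelogram $Z=\Pi^{-1}(\zeta+[-\eta,\eta]^2)$ lies in $\{|z|\le3\}$.

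By (4.1), the set-valued mapping $z\mapsto\Pi^{-1}(\zeta+\Pi z-I(z))$ sends $Z$ into itself. Kakutani's theorem gives $z\in Z$ with $\zeta\in I(z)$. Let $F$ be the smallest face of $\mathcal T$ containing $z$. Then $I(z')\supseteq I(z)$ for all $z'\in F\cap D$, so $F\cap D\subseteq Z$ by (4.1). Since $F$ is connected, $F\subseteq Z$.

We may therefore take $z$ to be a vertex. Thus the rectangles $I(z)$ at vertices with $|z|\le3$ cover $G_\theta\times G_{\theta'}$, and (4.5) follows.

(III) *Nearly parallel directions.* Let $\theta,\theta'\in\Theta$ and $\delta=|\theta-\theta'|\in[\sigma,1]$. We claim that
$$\sum_{z:\ \bar a_\theta(z),\,\bar a_{\theta'}(z)\ge\sigma}\bar a_\theta(z)\bar a_{\theta'}(z)\lesssim\delta+\eta.\tag{4.6}$$
Let $z$ occur in this sum. By (4.2), $\partial v_\theta(z)$ contains a segment with vector $\bar a_\theta(z)(e_\theta+\tau e_\theta^\perp)$, where $|\tau|\lesssim\eta\sigma$. The same holds for $\theta'$. If $\eta$ is small, $\partial(v_\theta+v_{\theta'})(z)$ therefore contains a parallelogram of area at least $\frac12\delta\,\bar a_\theta(z)\bar a_{\theta'}(z)$.

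On the other hand, by (4.1) and (4.2), each point of this subdifferential has the form
$$\xi_\theta e_\theta^\perp+\xi_{\theta'}e_{\theta'}^\perp+\frac{\lambda+\lambda'}2(e_\theta+e_{\theta'})+\frac{\lambda-\lambda'}2(e_\theta-e_{\theta'})+O(\eta\sigma),$$
where $|\lambda|,|\lambda'|\le4$ and $|\lambda-\lambda'|\le3\delta+2\eta$. Since $\sigma\le\delta$, all these subdifferentials lie in one rectangle of area $\lesssim\delta(\delta+\eta)$. Their areas add, by Lemma 1.1(iii). This proves (4.6).

(IV) *Counting.* Put $A(z)=\sum_{\theta\in\Theta}\bar a_\theta(z)$. By (4.5),
$$\sum_zA(z)^2\ge\sigma^{-2}/256.\tag{4.7}$$
Divide $[0,\pi)$ into $k\ge4$ equal intervals. The Cauchy–Schwarz inequality gives
$$A(z)^2\le k\sum_{|\theta-\theta'|\le\pi/k}\bar a_\theta(z)\bar a_{\theta'}(z).$$
The terms with $\theta=\theta'$ add up to at most $A(z)$. The terms with a factor less than $\sigma$ add up to at most $2\sigma|\Theta|A(z)\lesssim A(z)$. There are $\lesssim1/(k\sigma^2)$ pairs of distinct directions in the sum, and (4.6) applies to each of them. Hence, for an absolute constant $c_1$,
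$$\sum_zA(z)^2\le c_1k\sum_zA(z)+c_1(k^{-1}+\eta)\sigma^{-2}.$$
Choose $k$ and $\eta$ so that $c_1(k^{-1}+\eta)\le1/512$. By (4.7), the last term can be absorbed. If $D$ contains $N_D$ vertices, we obtain
$$\sum_zA(z)^2\le2c_1k\sum_zA(z)\le2c_1k\Big(N_D\sum_zA(z)^2\Big)^{1/2}.$$
A second use of (4.7) gives $N_D\gtrsim\sigma^{-2}$. $\square$

Put $\Omega_1=(-\frac12,\frac12)^2$ and $\Omega_2=(-\frac34,\frac34)^2$. For $0<r\le1/100$, fix a family of $\gtrsim r^{-2}$ disjoint open discs $D_i\subseteq\Omega_1$, with centres $z_i$ and radius $7r$.

**Lemma 4.2** There is an absolute constant $\gamma>0$ with the following property. Let $0<r,\sigma\le1/100$, and let $E\subseteq[0,\pi)$ have complement of measure at most $1/4$. Assume that for each $\theta\in E$ there are $v_{\theta,i}\in K(\mathcal T)$ with
$$\sum_i\int_{D_i}|\nabla v_{\theta,i}-\nabla q_\theta|^2\le\gamma r^2,\qquad\sum_i\mu_\theta(v_{\theta,i})(D_i)\le\gamma\sigma^2.$$
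Then $N(\mathcal T)\gtrsim(r\sigma)^{-2}$.

**Proof** Choose maximal $\sigma$-separated subsets of $E\cap[0,\pi/6]$ and of $E\cap[\pi/2,2\pi/3]$. Each has at least $1/(8\sigma)$ elements.

By Chebyshev's inequality, for each chosen $\theta$ at least nine tenths of the discs satisfy
$$\int_{D_i}|\nabla v_{\theta,i}-\nabla q_\theta|^2\lesssim\gamma r^4,\qquad\mu_\theta(v_{\theta,i})(D_i)\lesssim\gamma\sigma^2r^2.$$
So at least three fifths of the discs satisfy these bounds for at least half of each of the two sets of directions.

Take such a disc and such a direction. Let $l$ be the tangent affine function of $q_\theta$ at $z_i$, and put $\hat v(z)=r^{-2}(v_{\theta,i}-l)(z_i+rz)$. Then
$$\int_{|z|<7}|\nabla\hat v-\nabla q_\theta|^2\lesssim\gamma,\qquad\mu_\theta(\hat v)(\{|z|<7\})\lesssim\gamma\sigma^2.$$
For small $\gamma$, the first bound implies (4.1). Indeed, we may fix $\theta$ by a rotation. If the gradients of a sequence of convex functions tend to $\nabla q_\theta$ in $L^2$ of this disc, then the functions, after adding constants, tend to $q_\theta$ in $L^2$. By Lemmas 1.1(ii) and 1.2, their subgradients converge uniformly on $D$.

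Lemma 4.1 now gives $\gtrsim\sigma^{-2}$ vertices in each of $\gtrsim r^{-2}$ disjoint discs. $\square$

**Corollary 4.1** There is an absolute constant $\omega_0>0$ with the following property. Let $0<h\le\omega\le\omega_0$, and let $E$ be as in Lemma 4.2. Assume that for each $\theta\in E$ there is $v\in K(\mathcal T)$ with
$$\int_{\Omega_2}|\nabla v-\nabla q_\theta|^2\le h^2,\qquad\partial_s^2v(\Omega_2)\le\omega^2.$$
Then $N(\mathcal T)\gtrsim(h\omega)^{-2}$.

**Proof** We have
$$\det D^2v_\rho=\partial_s^2v_\rho+\det D^2(v_\rho-q_\theta).$$
Integrate against a fixed nonnegative test function that is supported in $\Omega_2$ and equals $1$ on $\Omega_1$. Lemmas 1.3 and 1.1(iii) give $\mathrm{MA}_v(\Omega_1)\lesssim\omega^2+h^2\lesssim\omega^2$. Now apply Lemma 4.2 with $v_{\theta,i}=v$, $r=\beta h$ and $\sigma=\beta\omega$, where $\beta$ is a large absolute constant. $\square$

**Theorem 4.1** There is an absolute constant $c>0$ with the following property. Let $\mathcal T$ be any mesh of the square, and let $N=N(\mathcal T)$. Each of (i)–(iii) holds on a set of angles $\theta$ of measure at least $1/4$.

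(i) $\int_{\Omega_2}|\nabla v-\nabla q_\theta|^2+\partial_s^2v(\Omega_2)\ge cN^{-1/2}$ for all $v\in K(\mathcal T)$.

(ii) $\|v-q_\theta\|_\infty\ge cN^{-1/2}$ for all $v\in K(\mathcal T)$.

(iii) $\|\nabla v-\nabla q_\theta\|_2\ge cN^{-1/3}$ for all $v\in K(\mathcal T)$.

Moreover,

(iv) some function $u(z)=|z\cdot e_\theta-\lambda|$ satisfies $\|v-u\|_\infty\ge cN^{-1/4}$ for all $v\in K(\mathcal T)$.

**Proof** For fixed $v$, the left sides in (i)–(iii) are continuous in $\theta$. So the sets of angles where they fail are open, and in particular measurable. Fix a nonnegative $\psi\in C_c^\infty(\Omega)$ that equals $1$ on $\Omega_2$. Since $\partial_sq_\theta=0$,
$$\partial_s^2v(\Omega_2)\le\int(v-q_\theta)\,\partial_s^2\psi=-\int\partial_s(v-q_\theta)\,\partial_s\psi.\tag{4.8}$$

(i) If the assertion fails, Corollary 4.1 applies with $h^2=\omega^2=cN^{-1/2}$. It gives $N\gtrsim c^{-2}N$, which is false for small $c$.

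(ii) If $\|v-q_\theta\|_\infty\le\varepsilon<1/16$, then Lemma 1.2 and (4.8) bound the left side of (i) by a constant times $\varepsilon$. So (ii) follows from (i) after decreasing $c$.

(iii) If the assertion fails, (4.8) allows us to apply Corollary 4.1 with $h=cN^{-1/3}$ and with $\omega$ a constant multiple of $\sqrt h$. This gives $N\gtrsim c^{-3}N$, again false for small $c$.

(iv) Suppose that every function $|z\cdot e_\theta-\lambda|$ is within $\varepsilon$ of some $v_{\theta,\lambda}\in K(\mathcal T)$. Let $\beta$ be a large absolute integer, and put $r=\sigma=\beta\varepsilon$. We may assume that $r\le1/100$. Fix $\theta$. For an integer $k$, put
$$w_k=\frac\varepsilon2\sum_\lambda v_{\theta,\lambda},\qquad f_k(t)=\frac\varepsilon2\sum_\lambda|t-\lambda|,$$
where both sums run over $\lambda\in\varepsilon\mathbb Z$ with $|\lambda-kr|\le9r$.

With constants independent of $\beta$, we have $|w_k-f_k|\lesssim\beta\varepsilon^2$ on $\Omega$, and $f_k$ is $O(r)$-Lipschitz. Difference quotients of step $1/4$ show that the subgradients $(p_s,p_t)$ of $w_k$ on $\Omega_1$ satisfy $|p_s|\lesssim\beta\varepsilon^2$ and $|p_t|\lesssim r$. Therefore
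$$\mu_\theta(w_k)\big(\Omega_1\cap\{|t-kr|\le9r\}\big)\lesssim\beta\varepsilon^2r.\tag{4.9}$$

On the strip $|t-kr|\le9r$, the function $f_k$ is the sum of an affine function $l_k$ and the piecewise linear interpolant of $t^2/2$ with step $\varepsilon$. For each disc $D_i$, choose $k$ with $|z_i\cdot e_\theta-kr|\le r/2$, and put $v_{\theta,i}=w_k-l_k$. Lemma 1.2, with radius $\sqrt\beta\,\varepsilon\le r$, gives $|\nabla v_{\theta,i}-\nabla q_\theta|^2\lesssim\beta\varepsilon^2$ on $D_i$.Only $O(1/r)$ values of $k$ occur. Using (4.9), we see that both sums in Lemma 4.2 are $\lesssim\beta\varepsilon^2=r^2/\beta=\sigma^2/\beta$. For large $\beta$ that lemma applies, and it gives $N\gtrsim\varepsilon^{-4}$. $\square$

**Remark 4.1** Since $N_{n+1}/N_n$ is constant, Theorems 3.1 and 4.1 prove the three orders stated in the Introduction. For $\mathcal U_2$, rank-one quadratic functions already force the worst case. The exact orders for $d\ge3$ are not determined here.

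## 5 Solutions of (WVICP) and (SVICP)

Let $K_n$ be the cones of Theorem 3.1. The Galerkin problem asks for $x\in K$ with
$$(\mathrm{WVVI})_n\qquad g(x)\in K_n,\qquad\langle T(x),y-g(x)\rangle\notin-\operatorname{int}C(x)\quad\forall y\in K_n.$$

Write $T=(T_1,\dots,T_m)$. For $\lambda$ in the unit simplex $\Delta$ of $\mathbb R^m$, put $T_\lambda=\sum_i\lambda_iT_i$. Let $x(\lambda)$ and $x_n(\lambda)$ denote the solutions of (WVVI) and $(\mathrm{WVVI})_n$ for the single criterion $T_\lambda$. The *energy error* is
$$\mathcal E_n(\lambda)=\big\langle T_\lambda(x_n(\lambda)),\,g(x_n(\lambda))-g(x(\lambda))\big\rangle.$$
In the next theorem, implied constants may depend on the data but not on $n$ or $\lambda$.

**Theorem 5.1** Assume that

(i) $g:K\to K$ is a bi-Lipschitz bijection;

(ii) each $T_i$ is Lipschitz and, for some $\kappa>0$,
$$\langle T_i(x)-T_i(x'),g(x)-g(x')\rangle\ge\kappa\|x-x'\|^2\qquad\forall x,x'\in K;$$

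(iii) the mapping $W(x)=Y\setminus(-\operatorname{int}C(x))$ has a norm-closed graph.

Then every $(\mathrm{WVVI})_n$ is solvable. Every sequence of their solutions has a subsequence that converges in norm to a solution of (WVVI), and hence of (WVICP).

Assume in addition that

(iv) there is $M>0$ such that, for every $\lambda\in\Delta$, the function $g(x(\lambda))/M$ extends to a member of $\mathcal U_2$, and $|\langle T_\lambda(x(\lambda)),y\rangle|\le M\|y\|_\infty$ for all Lipschitz functions $y$.

Then
$$\|x_n(\lambda)-x(\lambda)\|^2\lesssim\mathcal E_n(\lambda)\lesssim N_n^{-1/2}.\tag{5.1}$$
If $C$ is also constant, the solution sets of (WVVI) and $(\mathrm{WVVI})_n$ are at Hausdorff distance $\lesssim N_n^{-1/4}$. In that case, if (SVICP) has a solution, all solutions of $(\mathrm{WVVI})_n$ lie within this distance of it.

**Proof** The operators $A_\lambda=T_\lambda\circ g^{-1}$ are strongly monotone and Lipschitz on $K$, uniformly in $\lambda$. The variational inequality of such an operator has a unique solution on every nonempty closed convex subset of its domain (see [11]). So $u(\lambda)=g(x(\lambda))$ and $u_n(\lambda)=g(x_n(\lambda))$ are well defined. Testing with $y=0$ bounds them uniformly.

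Adding the inequalities for $\lambda$ and $\lambda'$ gives
$$\|u_n(\lambda)-u_n(\lambda')\|\lesssim\|(A_\lambda-A_{\lambda'})u_n(\lambda')\|_{X^*}\lesssim|\lambda-\lambda'|.$$
The same estimate holds for $u(\lambda)$.

We next use the argument of Falk [7], omitting $\lambda$ from the notation. Strong monotonicity and $\langle Au,u_n-u\rangle\ge0$ give $\|u_n-u\|^2\lesssim\mathcal E_n$. For $v\in K_n$,
$$\mathcal E_n\le\langle Au_n,v-u\rangle=\langle Au_n-Au,v-u\rangle+\langle Au,v-u\rangle.$$
By Young's inequality,
$$\mathcal E_n\lesssim\|v-u\|^2+\langle Au,v-u\rangle\qquad\forall v\in K_n.\tag{5.2}$$
Theorem 3.1(iv) now gives $x_n(\lambda)\to x(\lambda)$. The convergence is uniform on $\Delta$ by equicontinuity. Under (iv), Theorem 3.1(i) and (5.2) give (5.1).

Put $\Delta(x)=\{\lambda\in\Delta:\lambda\cdot y\ge0\ \ \forall y\in C(x)\}$. This set is nonempty, compact and convex. By separation, $x$ solves $(\mathrm{WVVI})_n$ if and only if $x=x_n(\lambda)$ for some $\lambda\in\Delta(x)$. The same description holds for (WVVI).

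By (iii), if $x_k\to x$ and $y\in\operatorname{int}C(x)$, then $y\in\operatorname{int}C(x_k)$ for large $k$. So $x\mapsto\Delta(x)$ has a closed graph. Kakutani's theorem, applied to $\lambda\mapsto\Delta(x_n(\lambda))$, solves $(\mathrm{WVVI})_n$.

Given solutions $x_n(\lambda_n)$ with $\lambda_n\in\Delta(x_n(\lambda_n))$, pass to a subsequence with $\lambda_n\to\lambda$. Then $x_n(\lambda_n)\to x(\lambda)$ and $\lambda\in\Delta(x(\lambda))$. So $x(\lambda)$ solves (WVVI).

If $C$ is constant, the two solution sets are the images of the same set of weights under $x(\cdot)$ and $x_n(\cdot)$. A solution of (SVICP) equals $x(\lambda)$ for all these weights. The last assertions therefore follow from (5.1). $\square$

**Example 5.1** No choice of meshes improves the order of the energy error in (5.1). Let $g$ be the identity, let $C$ be any constant ordering cone as above, and let $\psi$ be as in (4.8). For $1\le i\le m$, put
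$$\langle T_i(x),y\rangle=(x-q_\theta,y)_{H^1}+\int_\Omega y\,\partial_s^2\psi.$$
The last integral is nonnegative for $y\in K$ and vanishes for $y=q_\theta$. Hence $q_\theta$ solves (SVICP), and (i)–(iv) hold with constants independent of $\theta$.

On an arbitrary mesh $\mathcal T$, the Galerkin solution $v\in K(\mathcal T)$ has energy error
$$\|v-q_\theta\|^2+\int_\Omega\psi\,d(\partial_s^2v).$$
By Theorem 4.1(i), this is at least $cN(\mathcal T)^{-1/2}$ on a set of angles of measure at least $1/4$. For any sequence of meshes, the upper limit of these sets also has measure at least $1/4$. So one fixed problem of this family obeys the lower bound for infinitely many meshes of the sequence.

**Remark 5.1** Sharpness in Example 5.1 refers to the energy error. For the norm error of the Galerkin solution under (i)–(iv), Theorem 4.1(iii) and (5.1) place the best worst-case order between $N^{-1/3}$ and $N^{-1/4}$. We do not determine it exactly.
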